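# Convergence of a hybrid memoryless quasi-Newton method to nonoptimal values of smooth convex functions, and a sharp threshold for its parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nakayama (2018) combined a three-term conjugate gradient method with the memoryless spectral-scaling Broyden family and proved global convergence on bounded level sets. For a convex objective, this implies that the function values tend to the minimum. We show that this conclusion can fail on unbounded level sets, even for convex $C^\infty$ functions that have a Lipschitz gradient and attain their minimum.

Take constant Broyden and damping parameters in Nakayama's range, and let the scaling be a fixed weighted geometric mean of $s^Ty/s^Ts$ and $y^Ty/s^Ty$. In two or more variables, all Wolfe runs minimize all such functions if and only if the Broyden parameter is zero and the scaling never exceeds $\|y\|/\|s\|$. In that case the error decays polynomially. Otherwise no rate in terms of the Lipschitz constant and the initial distance exists, even on bounded level sets.

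For the BFGS parameter and constant preconvex parameters up to 4, we also give three-variable examples on which the method with exact line search fails from an open ball of initial points. The BFGS example applies to the Hestenes–Stiefel and Polak–Ribière–Polyak methods as well. With exact line search, two variables do not suffice.

## §1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be a smooth function to be minimized. A line search method generates points

$$x_{k+1}=x_k+\alpha_kd_k,\qquad \alpha_k>0. \tag{1.1}$$

We write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$.

Memoryless quasi-Newton methods, which go back to Shanno [19], obtain $d_k$ from a single update of the identity matrix. Nakayama, Narushima and Yabe [15] used the spectral-scaling Broyden family for this update. Nakayama [14] added the damping technique of Kou and Dai [12]. The resulting method takes $d_0=-g_0$ and, for $k\ge1$,

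$$d_k=\begin{cases}-g_k+\beta_kd_{k-1}+\zeta_ky_{k-1}&\text{if }\beta_k>0,\\ -g_k&\text{otherwise.}\end{cases}\tag{1.2}$$

With $d=d_{k-1}$, $s=s_{k-1}$ and $y=y_{k-1}$, the coefficients are

$$\beta_k=\theta_k\frac{y^Tg_k}{d^Ty}-\Big(\gamma_k+\theta_k\frac{y^Ty}{s^Ty}\Big)\frac{s^Tg_k}{d^Ty},\qquad
\zeta_k=\nu_k\Big(\theta_k\frac{d^Tg_k}{d^Ty}+(1-\theta_k)\frac{y^Tg_k}{y^Ty}\Big).\tag{1.3}$$

Here $\theta_k$ is the Broyden parameter, $\gamma_k$ the scaling parameter and $\nu_k$ the damping parameter. They are called $\theta_{k-1},\hat\gamma_{k-1},\nu_{k-1}$ in [14]. The values $\theta_k=0$, $\theta_k=1$ and $\theta_k>1$ give the DFP formula, the BFGS formula and the preconvex class.

The main theorem of [14] yields $\liminf\|g_k\|=0$ when the initial level set is bounded. For convex $f$, it follows that $f_k\to\min f$. Steepest descent with Armijo backtracking reaches the minimum of a smooth convex function whenever a minimizer exists [3]. We ask whether (1.1)–(1.3) does so too, and whether its error can be bounded in terms of the initial distance to a minimizer.

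The answer depends on the two quantities

$$c_k=\frac{s_{k-1}^Ty_{k-1}}{\|s_{k-1}\|\|y_{k-1}\|},\qquad \omega_k=\theta_k+\gamma_k\frac{s_{k-1}^Ty_{k-1}}{\|y_{k-1}\|^2}.\tag{1.4}$$

Our results concern convex functions that have a Lipschitz gradient and a minimizer. The parameters obey the bounds (2.3) below, which include the range of [14].

1. If $\omega_k$ is of order exactly $c_k^q$ with $0\le q<1$, then there are a function of two variables and strong Wolfe steps for which $\lim f_k>\min f$ (Theorem 3.4). This covers all five memoryless variants tested in [14].
2. If $\omega_k=O(c_k)$ and sufficient descent holds, then every Wolfe run minimizes $f$ at a polynomial rate (Theorem 4.1). Thus $q=1$ is the exact threshold.
3. Suppose that $\theta_k\ge1$ and that $\theta_k,\nu_k$ depend only on gradients and directions. Then failure occurs with exact line search in three variables, from an open set of initial points (Theorem 3.5). With exact line search it cannot occur in two variables (Theorem 4.3).
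4. In the two failing cases, bounded level sets do not restore any rate in terms of the Lipschitz constant and the initial distance (Corollary 3.6).

In our examples $g_k\to0$ while the iterates escape to infinity, so they do not contradict [14].

Section 2 fixes notation and reviews earlier work. Section 3 builds the examples, and Section 4 shows that they are sharp.

## §2. Preliminaries and previous research

### 2.1. Preliminaries

**Assumption 1.** The function $f$ is convex on $\mathbb R^n$, its gradient is $L$-Lipschitz, and it attains its minimum $f^*$ at a point $x^*$.

We fix $0<\delta<\sigma<1$. The Wolfe conditions are

$$f_{k+1}\le f_k+\delta g_k^Ts_k,\tag{2.1}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k.\tag{2.2}$$

The strong Wolfe conditions require in addition that $|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|$. A line search is *exact* if $x_{k+1}$ minimizes $f$ along the search line. We consider only runs with $g_k\ne0$ for all $k$, since other runs reach a minimizer.

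A *parameter rule* assigns $(\theta_k,\gamma_k,\nu_k)$ to any data $(x_i,f_i,g_i)_{i\le k}$ with $s_{k-1}^Ty_{k-1}>0$. It need not be continuous. We always assume that, for a constant $\chi\in(0,1]$,

$$0\le\theta_k\le4,\qquad \gamma_k>0,\qquad 0\le\nu_k\le1,\qquad 1-\nu_k+\nu_k\theta_k\ge\chi.\tag{2.3}$$

Put

$$u_k=\frac{d_k}{\|d_k\|},\qquad \hat g_k=\frac{g_k}{\|g_k\|},\qquad b_k=-g_k^Tu_k,\qquad \rho_k=\frac{b_k}{\|g_k\|}.$$

Thus $\rho_k$ is the cosine of the angle between $d_k$ and $-g_k$.

When one iteration $k\ge1$ is under discussion, we drop the index from $g_k,\theta_k,\nu_k,\omega_k,c_k$ and write

$$u=u_{k-1},\quad y=y_{k-1},\quad w=\frac y{\|y\|},\quad a=w^Tg,\quad z=\frac{u^Tg}{c},\quad Q=-g^Td_k.$$

**Lemma 2.1.** *Let $c>0$, and set*

$$B=\frac{\theta a-\omega z}{c},\qquad p=g-\nu\big(\theta z+(1-\theta)a\big)w.$$

*Then $B=\beta_k\|d_{k-1}\|$. If $B>0$, then $d_k=Bu-p$ and*

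$$Q=\|g\|^2-\nu a^2+\theta(a-z)(\nu a-z)+(\omega-\theta)z^2,\tag{2.4}$$

$$w^Td_k=-(1-\nu)\big(\theta z+(1-\theta)a\big)-(\omega-\theta)z.\tag{2.5}$$

*Proof.* In (1.3) we have $d^Ty=c\|d\|\|y\|$ and $d^Tg/d^Ty=s^Tg/s^Ty=z/\|y\|$. The bracket in $\beta_k$ equals $\omega\|y\|^2/s^Ty$. These relations give the formulas for $B$ and $d_k$. Taking inner products with $g$ and $w$, and using $u^Tg=cz$ and $u^Tw=c$, gives (2.4) and (2.5). $\square$

### 2.2. The convergence theorem for the hybrid method

With constants $1<\bar\theta<4$ and $\bar\nu<1$, the parameter range of [14] is

$$0\le\theta_k\le\bar\theta,\qquad 0\le\nu_k\le\begin{cases}\bar\nu&\text{if }\theta_k\le1,\\ \sqrt{\bar\theta/\theta_k}-1&\text{if }\theta_k>1.\end{cases}\tag{2.6}$$

For $\gamma_k>0$, this implies (2.3). So does the choice $\nu_k=1$, $0<\theta_{\min}\le\theta_k<2$ of [15].

**Theorem 2.2** ([14, Proposition 3.1 and Theorem 3.6]). *Under (2.1), (2.2) and (2.6), there is a constant $C_0>0$ such that*

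$$-g_k^Td_k\ge C_0\|g_k\|^2\quad\text{for all }k.\tag{2.7}$$

*Suppose also that the initial level set is bounded, that $\nabla f$ is Lipschitz on an open convex neighborhood of it, and that $\gamma_k=O(\|d_{k-1}\|)$ whenever $\inf\|g_k\|>0$. Then $\liminf\|g_k\|=0$.*

The condition on $\gamma_k$ holds whenever $\gamma_k=O(y^Ty/s^Ty)$, by [14, Proposition 3.2].

### 2.3. Earlier examples and results for convex functions

Powell [17] and Dai [4] gave nonconvex examples on which conjugate gradient and BFGS methods cycle. Gilbert and Nocedal [9] showed that truncating a negative $\beta_k$ restores convergence on bounded level sets, under the Wolfe and sufficient descent conditions.

The examples closest to ours are due to Dai et al. [5] and Diao [7]. The former show that the level set assumption cannot be dropped for Polak–Ribière-type methods. The latter makes BFGS-type and Hestenes–Stiefel iterates escape to infinity with $\|g_k\|=1$. Both concern nonconvex functions. Asl and Overton [1] prove failure of scaled memoryless BFGS on a convex function, which is nonsmooth and unbounded below. The nonconvergence result of Liu et al. [13] concerns the full-matrix DFP method.

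On the positive side, Das Gupta et al. [6] bound the rate of the Polak–Ribière–Polyak method under strong convexity. Ding et al. [8] obtain $f_k-f^*=O(1/k)$ for full BFGS on convex functions for which $(f-f^*)/\|\nabla f\|$ is bounded on the level set.

It is classical that $g_k\to0$ need not imply $f_k\to\inf f$ for convex $f$ [2, 20]. Wei, Qi and Jiang [21] exclude this behavior for a class of descent methods. We know of no earlier example in which a memoryless quasi-Newton, Hestenes–Stiefel or Polak–Ribière–Polyak method exhibits it under Assumption 1.

## §3. Convex examples with a nonoptimal limit

We treat two cases together.

* **Case W (Wolfe steps).** Here $n=2$, and for constants $0\le q<1$ and $\underline\omega,\bar\omega>0$ the rule satisfies
$$\underline\omega\,c_k^q\le\omega_k\le\bar\omega\,c_k^q.\tag{3.1}$$
* **Case E (exact steps).** Here $n=3$ and $\theta_k\ge1$. We do not assume (3.1), and we put $q=0$.

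We first choose the gradients in response to the rule, and then smooth a maximum of nearly affine functions. This general technique is standard in complexity theory; see [10].

The gradients come in blocks of three. A large gradient makes the direction almost tangent to the level set. A much smaller gradient preserves this near-tangency and allows a very long step with little decrease. A third gradient turns the direction by an angle that is small, but much larger than the angle of near-tangency. Because the turn takes place far from the origin, all later supporting planes pass far below the graph at the origin. This leaves room for a lower minimum.

### 3.1. Construction of the gradients

For a large integer $J$, set

$$\tau=\frac{1-\delta}2,\qquad r=\min\Big\{\sigma,\frac16\Big\},\qquad \eta=\frac{1-q}3,\qquad \kappa=\frac1{(1-q)^2},$$

$$\varepsilon_j=\tau^{4(j+J)/\eta},\qquad m_j=\varepsilon_j^{\kappa+1},\qquad I_j=\{3j,3j+1,3j+2\}\qquad(j\ge0).$$

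In this section, the constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $\delta,\sigma,\chi,q,\underline\omega,\bar\omega$. The symbol $o(\cdot)$ refers to $J\to\infty$, uniformly in all indices. Note that $\varepsilon_{j+1}\asymp\varepsilon_j\asymp\sum_{l\ge j}\varepsilon_l$, that $m_{j+1}\asymp m_j$, and that $\sum_j\varepsilon_j^\eta=o(1)$.

Let $e_1,\dots,e_n$ be the standard basis. We start from $x_0=0$ and $g_0=-m_0e_1$, and we prescribe

$$f_k=1+\tau^k,\qquad \Delta_k=(1+\tau)\tau^k,\qquad x_{k+1}=x_k+\frac{\Delta_k}{b_k}u_k.\tag{3.2}$$

Thus $g_k^Ts_k=-\Delta_k$.

To define $g_k$ for $k\ge1$, put $u=u_{k-1}$ and $b=b_{k-1}$. Apply Gram–Schmidt to $(u,e_2)$ in Case W and to $(u,e_2,e_3)$ in Case E. This gives an orthonormal basis $(u,v)$ or $(u,v,v')$. Put $h=g_{k-1}^Tv$, and choose $g_k$ as follows.

| $k$ | $g_k$ in Case W | $g_k$ in Case E |
|---|---|---|
| $3j+1$ | $(h+\varepsilon_j^{-\kappa}b)v-rbu$ | $\varepsilon_j^{-1}b\,(v+2v')$ |
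| $3j+2$ | $(m_j/h)(hv-2bu)$ | $m_j(v-2v')$ |
| $3j+3$ | $(1+\varepsilon_j^\eta)hv-rbu$ | $(1+\varepsilon_j^\eta)hv$ |

The rule then supplies the parameters, and (1.2) supplies $d_k$.

**Lemma 3.1.** *For large $J$ the construction is well defined, with $b_k>0$ for $k\ge0$ and $c_k,\beta_k>0$ for $k\ge1$. Moreover, for all $j,k\ge0$:*

*(i) $u_k=e_1+o(1)$, $\ \hat g_{k+1}^Te_2\ge1/3$, and $0\le-g_{k+1}^Tu_k\le rb_k$.*

*(ii) $\|g_{3j}\|\asymp\|g_{3j+2}\|\asymp m_j$, and $m_j\lesssim\|g_{3j+1}\|\lesssim\varepsilon_j$.*

*(iii) $m_j\varepsilon_j=o(b_{3j})$, $\ m_j\varepsilon_j=o(b_{3j+1})$, and $b_{3j+2}\asymp m_j\varepsilon_j$.*

*(iv) $u_i=u_{3j}+O(\varepsilon_j)$ and $\hat g_{i+1}^Tu_i=O(\varepsilon_j)$ for $i\in I_j$.*

*(v) $u_{3j+3}-u_{3j+2}=-T_j(e_2+o(1))$, where $\varepsilon_j^{1-\eta}\lesssim T_j\lesssim\varepsilon_j^\eta$.*

*(vi) $g_{3j+1}^Tu_{3j+2}<0$.*

*Proof.* We argue by induction on $j$ and write $\varepsilon=\varepsilon_j$, $m=m_j$. At the start of block $j$ we assume

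$$u_{3j}=e_1+o(1),\qquad \|g_{3j}\|\asymp m,\qquad m\varepsilon=o(b_{3j}).\tag{3.3}$$

In Case W we also assume that $h\ge0$ for $k=3j+1$. These assumptions hold for $j=0$, where $u_0=e_1$, $b_0=m_0$ and $h=0$. As long as $u=e_1+o(1)$, we have $v=e_2+o(1)$ and $v'=e_3+o(1)$.

At every iteration we shall verify that

$$B>0,\qquad \|g\|/B=o(1),\qquad |z|\lesssim\|g\|,\qquad Q\asymp\|g\|^2.$$

These imply $\|p\|\lesssim\|g\|$ and $\|d_k\|=(1+o(1))B$. Hence

$$\rho_k\asymp\frac{\|g\|}B,\qquad u_k-u=-\frac{p-(u^Tp)u}{B}+O(\rho_k^2)=O(\rho_k).\tag{3.4}$$

*Case W, a common calculation.* The first and third gradients of the block have the form $g=(h+Y)v-rbu$. Suppose that $h\ge0$ and $b=o(Y)$. Then $y=Yv+(1-r)bu$ and $Y\le\|g\|$. Both $w$ and $\hat g_k$ equal $v+o(1)$, and

$$c\asymp \frac bY,\qquad a=(1+o(1))\|g\|,\qquad -z=\frac{r\|y\|}{1-r}\asymp Y.$$

Since $\omega|z|\le\theta a-\omega z\le\omega(a+|z|)$, condition (3.1) gives

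$$c^{q-1}Y\lesssim B\lesssim c^{q-1}\|g\|.\tag{3.5}$$

By (2.4), $Q\ge(1-\nu+\nu\theta)a^2$, and so $Q\asymp\|g\|^2$. Finally,

$$p=P(v+o(1)),\qquad P=(1-\nu+\nu\theta)a-\nu\theta z\asymp\|g\|.\tag{3.6}$$

*Case W, $k=3j+1$.* Here $Y=\varepsilon^{-\kappa}b$. By (3.3) and $\kappa\ge1$, we have $m=o(Y)$ and $Y\lesssim\varepsilon$. Hence $\|g\|\asymp Y$ and $c\asymp\varepsilon^\kappa$. From (3.4) and (3.5),

$$\rho_k\asymp\varepsilon^{1/(1-q)}\le\varepsilon,\qquad b_k\asymp Y\varepsilon^{1/(1-q)}\ge b.$$

Also $\hat g_k^Tu=O(\varepsilon^\kappa)=O(\varepsilon)$.

*Case W, $k=3j+2$.* Now $h=(1+o(1))\|g_{k-1}\|$. Thus $\mu=m/h=o(1)$ and $b/h\asymp\varepsilon^{1/(1-q)}$. We have $-g^Tu=2\mu b\le rb$ and $\hat g_k^Tu=O(\varepsilon)$. Since $y=-(1-\mu)hv+(1-2\mu)bu$,

$$c\asymp b/h,\qquad \|g\|=(1+o(1))m,\qquad a=-(1+o(1))m,\qquad z=-(2+o(1))m.$$

As $\theta\le\omega$, we get $\theta a-\omega z\asymp\omega m$, and therefore $B\asymp m/\varepsilon$. The inequality $(a-z)(\nu a-z)\ge(a-z)^2$ gives $Q\gtrsim(1-\nu+\theta)m^2$, so $Q\asymp m^2$. Hence $\rho_k\asymp\varepsilon$.

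Because $z<a<0$, formula (2.5) gives $y^Td_k\ge0$. Thus $g_{k-1}^Td_k\le g_k^Td_k<0$, which is (vi).

*Case W, $k=3j+3$.* Here $h=(1+o(1))m$, $b\asymp m\varepsilon$ and $Y=\varepsilon^\eta h$. So $\|g\|=(1+o(1))m$, $\hat g_k^Tu=O(\varepsilon)$ and $c\asymp\varepsilon^{1-\eta}$. By (3.5),

$$\varepsilon^{1-\eta}\le\varepsilon^{(1-\eta)(1-q)}\lesssim\frac{\|g\|}B\lesssim\varepsilon^{(1-\eta)(1-q)-\eta}\le\varepsilon^\eta.$$

Now (3.4) and (3.6) give (v), with $T_j=P/B\asymp\rho_k$.

*Case E.* All three gradients are orthogonal to their respective $u$. Thus $z=0$, $c=b/\|y\|$ and $B=\theta a/c$. If $a>0$, Lemma 2.1 gives

$$p=g+\nu(\theta-1)aw,\qquad Q=\|g\|^2+\nu(\theta-1)a^2\asymp\|g\|^2,\qquad y^Td_k\ge0.$$

The last inequality yields (vi) as before.

For $k=3j+1$, (3.3) gives $m=o(\|g\|)$ and $\|g\|\lesssim\varepsilon$. Hence $a=(1+o(1))\|g\|$ and $c\asymp\varepsilon$. It follows that $\rho_k\asymp\varepsilon$ and $b_k\asymp b$.

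For $k=3j+2$, we have $\|g\|=o(\|g_{k-1}\|)$, so $w=-(v+2v')/\sqrt5+o(1)$. Hence $a=(3/5+o(1))\|g\|$ and $c\asymp\rho_{k-1}\asymp\varepsilon$. Again $\rho_k\asymp\varepsilon$.

For $k=3j+3$, we have $h=(1+o(1))m$ and $y^Tv'=(2+o(1))m$, so $\|y\|\asymp m$. Also $y^Tg=\varepsilon^\eta(1+\varepsilon^\eta)h^2$. Hence $a\asymp\varepsilon^\eta m$, $c\asymp\varepsilon$ and $p=\|g\|(v+o(1))$. This gives (v), with $T_j=\|g\|/B\asymp\rho_k\asymp\varepsilon^{1-\eta}$.

*End of the induction.* In both cases $\hat g_k^Te_2\ge1/\sqrt5-o(1)$ for the three new gradients, and (3.4) gives the first part of (iv). Moreover,

$$\|g_{3j+3}\|=(1+o(1))m,\qquad b_{3j+3}\gtrsim m\varepsilon^{1-\eta}.$$

Once the $o(1)$ terms are small, the constants in the last bound and in (iv) and (v) do not depend on those in (3.3). They therefore do not grow with $j$. The total change of direction is $O(\sum_l\varepsilon_l^\eta)=o(1)$, so (3.3) holds for $j+1$. In Case W the next $h$ is positive, because $\hat g_{3j+3}=e_2+o(1)$. $\square$

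For $k\in I_j$, part (ii) gives $\|g_k\|\lesssim\varepsilon_j\le\tau^{4(j+J)}$. Therefore

$$\|g_k\|=o(\tau^k).\tag{3.7}$$

In particular, $\|s_k\|\ge\Delta_k/\|g_k\|>1$ for large $J$. With (i), this shows that $\|x_k\|\to\infty$.

### 3.2. Construction of the objective function

Let $\ell_k(x)=f_k+g_k^T(x-x_k)$.

**Lemma 3.2.** *For large $J$ the following hold.*

*(a) $f_i-\ell_k(x_i)\ge\frac14\tau^{\min\{i,k\}+1}$ whenever $i\ne k$.*

*(b) For each $k$, the ratio $\|x_i-x_k\|/(f_i-\ell_k(x_i))$ is bounded over $i\ne k$.*

*(c) There is a point $x^*$ with $\ell_k(x^*)\le-1$ for all $k$.*

*Proof.* Let $k-1\in I_j$ and $i\in I_l$. Write $\hat g_k^Tu_i=\hat g_k^Tu_{k-1}+\hat g_k^T(u_i-u_{k-1})$, and split the difference into single steps. By (iv), the first term and all steps inside blocks contribute $O(\varepsilon_{\min\{j,l\}})$ in total. By (i) and (v), each step between blocks satisfies $\hat g_k^T(u_{3t+3}-u_{3t+2})\le-T_t/4$. Since $\varepsilon_t=o(T_t)$, we obtain

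$$\hat g_k^Tu_i\le-\frac{T_j}5\ \ (l>j),\qquad \hat g_k^Tu_i\ge\frac{T_l}5\ \ (l<j),\qquad \hat g_k^Tu_i=O(\varepsilon_j)\ \ (l=j).\tag{3.8}$$

We claim that

$$g_k^Ts_i\le0\quad(i>k),\qquad\qquad g_k^Ts_i\ge-r\Delta_i\quad(i<k).\tag{3.9}$$

For $k=0$ this follows from $\hat g_0=-e_1$ and (i). For $k\ge1$ and $l\ne j$ it follows from (3.8). Now let $l=j$.

* The only pair with $i>k$ is covered by (vi).
* The pairs with $i=k-1$ are covered by (i).
* In the remaining pairs, $i\in\{3j,3j+1\}$ and $k\in\{3j+2,3j+3\}$. Then $|g_k^Tu_i|=O(m_j\varepsilon_j)=o(b_i)$ by (ii), (iii) and (3.8), so $|g_k^Ts_i|=o(\Delta_i)$.

This proves (3.9).

For $i>k$, (3.2) and (3.9) give

$$f_i-\ell_k(x_i)=\tau^i+\tau^{k+1}+\sum_{k<t<i}|g_k^Ts_t|.\tag{3.10}$$

For $i<k$, we use $\tau<1/2$, which gives $\sum_{t=i}^{k-1}\Delta_t\le3(f_i-f_k)$. Hence

$$f_i-\ell_k(x_i)=f_i-f_k+\sum_{t=i}^{k-1}g_k^Ts_t\ge(1-3r)(f_i-f_k)\ge\frac{\tau^i}4.$$

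This proves (a).

For fixed $k$, (3.8) shows that $\limsup_{t\to\infty}g_k^Tu_t<0$; for $k=0$ we use (i) instead. Part (b) now follows from (3.10) and $\|x_i-x_k\|\le\sum_{k\le t<i}\|s_t\|$.

For (c), let $k\ge4$, and choose $j\ge0$ with $k-1\in I_{j+1}$. Then $\|g_k\|\gtrsim m_j$. By (iii), (v) and (3.8),

$$g_k^Ts_{3j+2}=\Delta_{3j+2}\frac{g_k^Tu_{3j+2}}{b_{3j+2}}\gtrsim\tau^{3j}\frac{T_j}{\varepsilon_j}\gtrsim\tau^{3j}\varepsilon_j^{-\eta}\ge\tau^{-4J}.$$

By (3.9), the other terms of $g_k^Tx_k=\sum_{i<k}g_k^Ts_i$ add up to at least $-1/2$. Since $f_k\le2$, we get $\ell_k(0)\le-1$ for all $k\ge4$ when $J$ is large.

Finally, $g_k^T(e_1-e_2)<0$ for every $k$. This is clear for $k=0$, and follows from (i) and (iv) for $k\ge1$. A sufficiently large positive multiple of $e_1-e_2$ therefore serves as $x^*$. $\square$

**Proposition 3.3.** *For large $J$ there is a convex function $f\in C^\infty(\mathbb R^n)$ with 1-Lipschitz gradient and $\min f=f(x^*)=0$ that has the following form. It equals $\ell_0$ on the open unit ball about $x_0$. For $k\ge1$,*

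$$f(x)=\ell_k(x)+\lambda_k\psi\big(u_{k-1}^T(x-x_k)\big)\qquad\text{when }\|x-x_k\|<1.\tag{3.11}$$

*Here $\lambda_k>0$, and $\psi$ is smooth and even, with $\psi(0)=0$ and $\psi(t)>0$ for $t\ne0$.*

*Proof.* Let $\varphi$ be a radial $C^\infty$ probability density that is positive exactly on the open unit ball. Put

$$A=\int|\xi_1|\varphi(\xi)\,d\xi\le1,\qquad \psi(t)=\int|t-\xi_1|\varphi(\xi)\,d\xi-A.$$

This function is even and convex, and $\psi''(0)>0$. So it has the stated properties.

By Lemma 3.2(b), for each $k\ge1$ we can choose $0<\lambda_k\le\|g_k\|$ such that

$$\lambda_k\|x^*-x_k\|\le\tfrac12,\qquad \lambda_k\|x_i-x_k\|\le\tfrac12\big(f_i-\ell_k(x_i)\big)\quad(i\ne k).$$

Define $F_0=\ell_0$ and

$$F_k(x)=\ell_k(x)+\lambda_k\big(|u_{k-1}^T(x-x_k)|-A\big),\qquad F=\max\{0,\sup_kF_k\}.$$

Each $F_k$ is convex and $2\|g_k\|$-Lipschitz, and $F_k(x^*)\le-1/2$. By (3.7), $F$ is therefore finite and convex, has Lipschitz constant $o(1)$, and vanishes on the unit ball about $x^*$.

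If $\|x-x_i\|\le2$ and $k\ne i$, then Lemma 3.2(a) gives

$$F_i(x)\ge f_i-3\|g_i\|,\qquad F_k(x)\le f_i-\tfrac18\tau^{\min\{i,k\}+1}+4\|g_k\|.$$

By (3.7), $F=F_i$ on this ball.

Set $f=F*\varphi$. This function is smooth, convex and nonnegative, and $f(x^*)=0$. It has the required local form because $\varphi$ is radial. The norm of its Hessian is at most the Lipschitz constant of $F$ times $\int\|\nabla\varphi\|$, which is at most 1 for large $J$. $\square$

### 3.3. Failure of the method

**Theorem 3.4.** *Let $0<\delta<\sigma<1$, and let the parameter rule satisfy (2.3) and (3.1) with $0\le q<1$. Then there are a function $f\in C^\infty(\mathbb R^2)$ satisfying Assumption 1 with $L=1$ and $f^*=0$, and a run of (1.1)–(1.3) with strong Wolfe steps, such that*

$$f(x_k)\downarrow1,\qquad g_k\to0,\qquad\|x_k\|\to\infty.$$

*The truncation in (1.2) is never active.*

*Proof.* Take $f$ from Proposition 3.3 in Case W. Since $\psi(0)=\psi'(0)=0$, its value and gradient at $x_k$ are the prescribed $f_k$ and $g_k$. The constructed sequence is therefore a run on $f$.

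Lemma 3.1(i) gives the strong curvature condition, because $r\le\sigma$. Condition (2.1) holds because

$$f_k-f_{k+1}-\delta\Delta_k=\tfrac12(1-\delta)^2\tau^k>0.\tag{3.12}$$

The remaining claims follow from (3.2), Lemma 3.1, and (3.7) with the remark after it. $\square$

Theorem 3.4 uses a particular choice of Wolfe steps. In the next theorem the steps are uniquely determined.

**Theorem 3.5.** *Let $0<\delta<\sigma<1$. Suppose that $\theta_k\in[1,4]$ and $\nu_k\in[0,1]$ depend only on $g_0,\dots,g_k$ and $d_0,\dots,d_{k-1}$, and let $\gamma_k>0$ be arbitrary. Then there is a function $f\in C^\infty(\mathbb R^3)$ satisfying Assumption 1 with $L=1$ and $f^*=0$ that has the following property. From every initial point in the open unit ball, all exact steps of (1.1)–(1.3) exist, are unique and satisfy the strong Wolfe conditions, and the function values tend to 1.*

*Proof.* Take $f$ from Proposition 3.3 in Case E. Given $\|\xi_0\|<1$, define

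$$\xi_{k+1}=\xi_k-(u_k^T\xi_k)u_k,\qquad x_k'=x_k+\xi_k.$$

Then $\|\xi_k\|<1$ and $u_k^T\xi_{k+1}=0$. By Proposition 3.3, $\nabla f(x_k')=g_k$ and $f(x_k')=f_k+g_k^T\xi_k$.

We show by induction that $x_k'$ is the run from $\xi_0$. Suppose that this is true up to index $k$. The gradients seen so far are $g_0,\dots,g_k$, and $\gamma_i$ drops out of (1.3) after an exact step. So the direction at $x_k'$ is the constructed $d_k$. The difference

$$x_{k+1}'-x_k'=(\|s_k\|-u_k^T\xi_k)u_k$$

is a positive multiple of $d_k$. For small $|t|$, (3.11) and $g_{k+1}^Tu_k=0$ give

$$f(x_{k+1}'+tu_k)=f(x_{k+1}')+\lambda_{k+1}\psi(t).$$

By convexity, $x_{k+1}'$ is the unique minimizer on the line. This completes the induction.

By (3.7), the perturbation changes the left side of (3.12) by $o(\tau^k)$. So (2.1) still holds for large $J$. The curvature condition holds because the steps are exact. Finally, $f(x_k')\to1$. $\square$

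**Corollary 3.6.** *In the setting of Theorem 3.4 or Theorem 3.5, there is a number $R$ with the following property. For every $N$, there is a convex $C^\infty$ function with bounded level sets, a 2-Lipschitz gradient and a minimizer within distance $R$ of $x_0$, on which $N$ steps of the stated kind leave an error $f_N-f^*>1$.*

*Proof.* Let $R=\|x^*\|$. Choose a ball $D$ that contains the balls of radius 2 about $x^*,x_0,\dots,x_N$. Add to $f$ the convolution of $\frac12\operatorname{dist}(\cdot,D)^2$ with $\varphi$. The added function is smooth, convex, nonnegative and coercive, and has a 1-Lipschitz gradient. It vanishes near $x^*,x_0,\dots,x_N$. Thus $x^*$ is still a minimizer with value 0, and the first $N$ steps are unchanged. $\square$

We end the section with the concrete methods of [14, Table 2]. The variants ML1, ML2, ML3, KD and NEW all satisfy (2.3) and $1\le\omega_k\le4$. Theorem 3.4 therefore applies to each of them with $q=0$, on a function that may depend on the variant.

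With exact line search, all five have $\theta_k=1$, and $\beta_k>0$ along our run. So one function from Theorem 3.5 defeats all of them. It also defeats the unrestarted Hestenes–Stiefel and Polak–Ribière–Polyak methods, their nonnegative versions [9], and the Hager–Zhang formula [11]. All of these generate the same directions on this run.

## §4. Sharpness of the examples

### 4.1. The threshold for the parameters

The restriction $q<1$ in Theorem 3.4 cannot be relaxed. The main point of the next theorem is the angle bound. The passage from that bound to convergence uses standard estimates, in the spirit of [21].

**Theorem 4.1.** *Consider a run of (1.1)–(1.3) that satisfies (2.1)–(2.3), (2.7) and $\omega_k\le\bar\omega c_k$. Then $\rho_k\ge\rho_*$ for all $k$, where $\rho_*>0$ depends only on $C_0,\bar\omega,\sigma$. If Assumption 1 holds, then*

$$f_k-f^*\le L\|x_0-x^*\|^2\,\big(\delta(1-\sigma)\rho_*^2\,k\big)^{-1/(2M+1)}\quad(k\ge1),\qquad M=\frac1{\delta\rho_*}.\tag{4.1}$$

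*Proof.* In this proof, implied constants depend only on $C_0,\bar\omega,\sigma$. If $\beta_k\le0$, then $\rho_k=1$. Otherwise (2.4) and $\theta\le\min\{4,\omega\}$ give

$$Q\ge\omega z^2-2\theta|az|\ge\tfrac12\omega z^2-8\|g\|^2.$$

Together with (2.7), this shows that $\|g\|^2+\omega z^2\lesssim Q$. Using $\omega\le\bar\omega c$, we obtain

$$\|p\|\le4\|g\|+\theta|z|\lesssim\sqrt Q,\qquad \frac{\theta|a|}c\lesssim\sqrt Q,\qquad \frac{\omega|z|}c\lesssim\min\Big\{|z|,\sqrt{Q/c}\Big\}.$$

Therefore

$$\frac1{\rho_k}=\frac{\|g\|\|d_k\|}Q\lesssim1+\min\Big\{\frac{|z|}{\|g\|},\frac1{\sqrt c}\Big\}.\tag{4.2}$$

By (2.2), $u^Ty\ge(1-\sigma)b_{k-1}$. Since $u^Tg=u^Ty-b_{k-1}$, it follows that $|z|\le\|y\|/(1-\sigma)$. There are two possibilities.

* If $\|g_k\|\ge\|g_{k-1}\|$, then $|z|\lesssim\|g\|$.
* Otherwise $\|y\|\le2\|g_{k-1}\|$, and so $c\ge(1-\sigma)\rho_{k-1}/2$.

In all cases, (4.2) gives $1/\rho_k\le C/\sqrt{\rho_{k-1}}$ for a constant $C\ge1$. Since $\rho_0=1$, induction yields $\rho_k\ge\rho_*:=C^{-2}$.

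Now let $E_k=f_k-f^*$ and $R_k=\|x_k-x^*\|$. Convexity gives $E_k\le\|g_k\|R_k$, and (2.1) gives $E_k-E_{k+1}\ge\delta\rho_*\|g_k\|\|s_k\|$. Hence

$$R_{k+1}\le R_k\Big(1+M\frac{E_k-E_{k+1}}{E_k}\Big)\le R_k\Big(\frac{E_k}{E_{k+1}}\Big)^M.$$

Put $V_k=E_k/(LR_0^2)$. As $V_0\le1$, we get $R_k\le R_0V_k^{-M}$.

By (2.2) and the Lipschitz condition, $L\|s_k\|\ge(1-\sigma)\rho_*\|g_k\|$. Combining these estimates gives

$$V_k-V_{k+1}\ge\delta(1-\sigma)\rho_*^2\,V_k^{2M+2}.$$

By the convexity of $V\mapsto V^{-(2M+1)}$, the quantity $V_k^{-(2M+1)}$ increases by at least $\delta(1-\sigma)\rho_*^2$ at each step. This proves (4.1). $\square$

The two scalings in [14, Proposition 3.2] are the endpoints of the family

$$\gamma_k=\Big(\frac{s^Ty}{s^Ts}\Big)^{1-t}\Big(\frac{y^Ty}{s^Ty}\Big)^{t},\qquad0\le t\le1.\tag{4.3}$$

Its midpoint $t=1/2$ is $\gamma_k=\|y\|/\|s\|$.

**Corollary 4.2.** *Let $n\ge2$ and $0<\delta<\sigma<1$. Let $\theta_k=\theta$ and $\nu_k=\nu$ be constants satisfying (2.6), and let $\gamma_k$ be given by (4.3) with fixed $t$. Then $f_k\to f^*$ for every Wolfe run on every function satisfying Assumption 1 if and only if*

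$$\theta=0\quad\text{and}\quad t\le\tfrac12.$$

*Proof.* We have $\omega_k=\theta+c_k^{2-2t}$. If $\theta=0$ and $t\le1/2$, then $\omega_k\le c_k$, and (2.4) gives (2.7) with $C_0=1-\nu$. So Theorem 4.1 applies.

If $\theta>0$, then (3.1) holds with $q=0$. If $\theta=0$ and $t>1/2$, it holds with $q=2-2t<1$. In both cases Theorem 3.4 applies. For $n>2$, we extend its function so that it is independent of the remaining variables. $\square$

### 4.2. Exact line search in two variables

The dimension in Theorem 3.5 is the smallest possible.

**Theorem 4.3.** *Let $n=2$, and suppose that Assumption 1 and (2.3) hold. Then every run of (1.1)–(1.3) with exact line search satisfies $f_k\to f^*$.*

*Proof.* Exactness gives $z=0$, so $Q\ge\chi\|g\|^2$ by (2.4). The standard inequality

$$f_k\ge f_{k+1}-g_{k+1}^Ts_k+\frac{\|y_k\|^2}{2L}$$

for smooth convex functions [16, Theorem 2.1.5] shows that $y_k\to0$.

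Take $x^*=0$, and suppose that $f_k\downarrow f^*+\epsilon$ with $\epsilon>0$. Then $\|g_k\|\|x_k\|\ge\epsilon$. We first prove that

$$\inf_k\|g_k\|>0.\tag{4.4}$$

This is clear if the initial level set is bounded. Otherwise let $K\ne\{0\}$ be its recession cone. The function $f$ is nonincreasing along every direction of $K$, and $\operatorname{dist}(x,K)/\|x\|\to0$ as $\|x\|\to\infty$ in the level set [18, §8]. In particular, all $\hat g_k$ lie in one closed half circle.

Choose $R>0$ such that, whenever $\|x_k\|>R$, some $v_k\in K$ satisfies $\|v_k-x_k\|\le\|x_k\|/4$. Choose $k_1\ge1$ such that $f_k<f^*+2\epsilon$ and $\|y_k\|\le\epsilon/(2R)$ for $k\ge k_1$. Call an index $k\ge k_1$ *far* if $\|x_k\|>R$.

Let $k$ be far. At the points $x_k/2$ and $x_k/2+v_k$, the value of $f$ is less than $f^*+\epsilon$. By convexity and $g_{k+1}^Ts_k=0$, both points lie in the wedge

$$\{x:\ g_k^T(x-x_k)<0,\ \ g_{k+1}^T(x-x_k)<0\}.$$

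They subtend an angle of at least $5\pi/6$ at $x_k$. Hence the angle $\phi_k$ between $g_k$ and $g_{k+1}$ is at most $\pi/6$.

It follows that $\rho_k=\sin\phi_k<1$, so the direction is not truncated. Thus $\theta>0$ and $a>0$, and Lemma 2.1 gives

$$u_{k-1}^Td_k=a\big(\theta/c+\nu(1-\theta)c\big)>0.$$

The rotation that takes $\hat g_k$ to $\hat g_{k+1}$ therefore takes $u_{k-1}$ to $u_k$. So the frames $(u_{k-1},\hat g_k)$ and $(u_k,\hat g_{k+1})$ have the same orientation. Since $\hat g_k^Tu_k<0$, this orientation determines the sense of the rotation.

Consider a maximal interval of consecutive far indices, starting at $k'$. Along it, $\hat g_k$ turns in one sense, by at most $\pi/6$ at a time, and stays in a half circle. So the angles $\phi_k$ add up to at most $\pi$. For $k>k'$ in the interval, $a>0$ means that

$$\|g_k\|>\|g_{k-1}\|\cos\phi_{k-1}\ge\|g_{k-1}\|e^{-\phi_{k-1}}.$$

Hence $\|g_k\|\ge e^{-\pi}\|g_{k'}\|$. Either $k'=k_1$, or $\|x_{k'-1}\|\le R$ and so $\|g_{k'}\|\ge\epsilon/(2R)$. Indices $k\ge k_1$ that are not far satisfy $\|g_k\|\ge\epsilon/R$. This proves (4.4).

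Finally, $\|p\|\le4\|g\|$, $B\le4\|g\|/c$ and $c=\rho_{k-1}\|g_{k-1}\|/\|y_{k-1}\|$. Whether or not the direction is truncated, we obtain

$$\frac1{\rho_k}\le\frac4\chi\Big(1+\frac{\|y_{k-1}\|}{\|g_{k-1}\|}\cdot\frac1{\rho_{k-1}}\Big).$$

By (4.4) and $y_k\to0$, the sequence $1/\rho_k$ is bounded. But $\rho_k\|g_k\|=u_k^Ty_k\to0$, which contradicts (4.4). $\square$

## §5. Conclusions

For the parameters recommended in [14], convexity and the existence of a minimizer cannot replace the bounded level set as a guarantee that $f_k\to f^*$. Theorem 2.2 also cannot be supplemented, for those parameters, by a rate that depends only on $L$ and the initial distance. On the scale $\omega_k\asymp c_k^q$, and under sufficient descent, both guarantees are available exactly when $q\ge1$. Among constant parameters in (2.6) with the scalings (4.3), this leaves only the damped DFP formula with $\gamma_k\le\|y\|/\|s\|$.

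Two questions remain open. We have not treated exact line search in three or more variables for $0<\theta_k<1$. We also do not know the best exponent in (4.1).
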